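# INCREMENTS OF FEEDFORWARD NETS: A SHORT PROOF OF SONTAG'S DOUBLING THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sontag proved that a direct connection from input to output doubles the number of points that a one-hidden-layer threshold net can always classify, but adds only one to the number it can always interpolate. He also proved that sigmoidal units essentially double both numbers. We derive these statements, under the original hypotheses, from one elementary lemma on the increments of a single unit. Short additional arguments give his bounds for inputs in the plane and show that the interpolation can be made exact.

## 1 Introduction

How many points can a net with $k$ hidden units be guaranteed to fit? Sontag [8, 9] showed that the answer depends on the type of unit, and on whether one prescribes signs or values:

| Units | Signs | Values |
|---|---|---|
| thresholds | $k+1$ | $k+1$ |
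| thresholds, with a direct connection | $2k+2$ | $k+2$ |
| sigmoids | at least $2k$ | at least $2k-1$, if continuous |

This table is the main result of [9], where it appears as Theorems 1 and 4. Our purpose is to give a simpler proof of it.

The idea is to order the points on a line and record, for each function, the vector of differences between its consecutive values. A steep unit affects the *values* at all points to its right, but it affects only one or two of these *increments*. Different steep units can therefore be given disjoint coordinates and chosen independently. The four threshold statements become counts of coordinates. The interpolation bound for sigmoids, proved in [9] by an induction that carries error estimates on half-lines, becomes the one-line identity (2) below.

Several ingredients come from [9]: projection to a line, the use of a sigmoid at very high and very low gain, the sawtooth classifier, and the device of tilting the data and centering a steep unit at every second point. Upper bounds by unions of subspaces also occur there, in Section 9.4. Taking successive differences as output weights, with one unit per point, is standard in constructive approximation [4, 6]. Our contribution is to carry out the whole argument in increments, which makes most of the auxiliary results of [9] unnecessary. Later work on memorization, reviewed in [7], mostly concerns generic or well-separated data, or deeper nets. We know of no earlier proof of the table other than Sontag's.

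Definitions and statements come first. The complete proof of the main theorem occupies Sections 4, 5 and 6.1, and uses nothing beyond elementary calculus and linear algebra. Sections 6.2 and 7 are supplements on exact interpolation and planar inputs. Section 8 compares the argument with the original.

## 2 Dichotomies and Nets

A *dichotomy* of a finite set $S\subseteq\mathbb R^N$ is a partition into two classes $S_+$ and $S_-$. A function *implements* it if it is positive on $S_+$ and negative on $S_-$. A class of functions *shatters* $S$ if its members implement every dichotomy of $S$. It *interpolates* on $S$ if the restrictions of its members are dense in $\mathbb R^S$.

**Definition 2.1** Let $\theta:\mathbb R\to\mathbb R$ and $k\ge0$. A *$(k,\theta)$-net* is a function on $\mathbb R^N$ of the form

$$f(u)=w_0+v_0\cdot u+\sum_{j=1}^k w_j\,\theta(v_j\cdot u-\tau_j). \tag{1}$$

Each term of the sum is a *$\theta$-unit*, and $v_0\cdot u$ is the *direct connection*. The net is *plain* if $v_0=0$.

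The threshold function $\mathcal H$ equals $1$ on $(0,\infty)$ and $0$ elsewhere.

**Definition 2.2** A *sigmoid* is a function $\theta$ that has distinct finite limits at $-\infty$ and $+\infty$, and a nonzero derivative at some point $c$.

Neither monotonicity nor continuity is assumed. Replacing $\theta$ by $\alpha\theta+\beta$, with $\alpha\neq0$, does not change the nets. We therefore take the two limits to be $0$ and $1$, in that order.

Let $\underline\mu(k,\theta)$ be the largest $l$, possibly infinite, such that plain $(k,\theta)$-nets shatter every $l$-point subset of $\mathbb R^N$. Define $\underline\lambda(k,\theta)$ in the same way for interpolation. Neither depends on $N$, as we shall see. Requiring only that *some* $l$-point set be shattered defines $\overline\mu(k,\theta,N)$. Requiring that the shattered sets be *dense* among $l$-point sets defines $\mu(k,\theta,N)$. A superscript $d$ means that direct connections are allowed.

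## 3 Statement of Results

The main theorem is the following.

**Theorem 1** ([9], Theorems 1 and 4) *For all $k,N\ge1$ and every sigmoid $\theta$,*

$$\underline\mu(k,\mathcal H)=k+1,\qquad \underline\mu^d(k,\mathcal H)=2k+2,\qquad \underline\mu(k,\theta)\ge 2k .$$

*Moreover, with $\theta$ continuous in the last inequality,*

$$\underline\lambda(k,\mathcal H)=k+1,\qquad \underline\lambda^d(k,\mathcal H)=k+2,\qquad \underline\lambda(k,\theta)\ge 2k-1 .$$

For completeness we also prove the other two theorems of [9].

**Theorem 2** ([9], Theorems 2 and 3) *For all $k\ge1$ and every sigmoid $\theta$,*

$$4\lfloor k/2\rfloor\le\mu(k,\mathcal H,2)\le 2k+1\le\overline\mu(k,\mathcal H,2),$$

$$\mu^d(k,\mathcal H,2)\le 4k+3\le\overline\mu^d(k,\mathcal H,2),\qquad 4k-1\le\overline\mu(k,\theta,2).$$

## 4 A Basic Lemma

It suffices to prove Theorem 1 for $N=1$. Indeed, a linear substitution in (1) gives a net of the same kind. Any finite subset of $\mathbb R^N$ is mapped injectively into $\mathbb R$ by $u\mapsto v\cdot u$, for $v$ outside finitely many hyperplanes, so lower bounds pass from $\mathbb R$ to $\mathbb R^N$. Upper bounds pass to $\mathbb R^N$ by placing the points on a coordinate axis.

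A single point is fitted by a constant, so fix real points $x_0<\dots<x_n$ with $n\ge1$. The *increment vector* of a function $y$ defined at these points is

$$\Delta y=\big(y(x_1)-y(x_0),\ \dots,\ y(x_n)-y(x_{n-1})\big)\in\mathbb R^n .$$

Since the constant $w_0$ is free, fitting $y$ by a net, exactly or approximately, is the same as fitting $\Delta y$.

Let $e_1,\dots,e_n$ be the standard basis of $\mathbb R^n$, and let $h$ be the vector with positive entries $h_i=x_i-x_{i-1}$. The increment vector of a net is $v_0h$ plus the sum of the increment vectors of its units.

**Lemma 4.1** Let $\theta$ be a sigmoid.

(a) The increment vectors of $\mathcal H$-units are exactly the multiples of the vectors $e_i$.

(b) Every multiple of $h$ or of an $e_i$ is a limit of increment vectors of $\theta$-units.

(c) If $\theta$ is continuous, then $ae_i+be_{i+1}$ is also such a limit whenever $a,b>0$.

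*Proof.* Take $p\in(x_{i-1},x_i)$, and let $\gamma\to+\infty$.

(a) An $\mathcal H$-unit changes value at most once along the line, and $\Delta[\mathcal H(x-p)]=e_i$.

(b) We have $\Delta[\gamma\,\theta(c+x/\gamma)]\to\theta'(c)\,h$ and $\Delta[\theta(\gamma(x-p))]\to e_i$.

(c) By the intermediate value theorem, $\theta(t)=a/(a+b)$ for some $t$. The unit $(a+b)\,\theta(t+\gamma(x-x_i))$ equals $a$ at $x_i$. It tends to $0$ for $x<x_i$ and to $a+b$ for $x>x_i$. ∎

## 5 Classification

Given a dichotomy, call $i$ an *ascent* if $x_{i-1}\in S_-$ and $x_i\in S_+$, and a *descent* if $x_{i-1}\in S_+$ and $x_i\in S_-$.

**Proposition 5.1** Suppose that a dichotomy has $A$ ascents and $D$ descents. The least number of $\mathcal H$-units in a net implementing it is $A+D$ for plain nets, and $\min(A,D)$ if a direct connection is allowed. For any sigmoid $\theta$, it is implemented by a plain net with $\min(A,D)+1$ $\theta$-units.

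*Proof.* Let a $(k,\mathcal H)$-net $f$ implement the dichotomy. By Lemma 4.1(a), the vector $\Delta f-v_0h$ has at most $k$ nonzero entries. It is negative at every descent if $v_0\ge0$, and positive at every ascent if $v_0\le0$. Hence $k\ge\min(A,D)$, and $k\ge A+D$ if $v_0=0$.

Conversely, the function equal to $\pm1$ on $S_\pm$ has $A+D$ nonzero increments, so a plain net with $A+D$ thresholds fits it.

For the remaining claims assume $D\le A$, exchanging the classes and negating the net if necessary. Cut the sequence of points at the descents. Within each resulting block the points of $S_-$ precede those of $S_+$, so $y(x)=x-r$ has the required signs there, for a constant $r$ depending on the block. The function $y$ so defined satisfies

$$\Delta y=h+\sum_{i\text{ a descent}}a_ie_i$$

for some numbers $a_i$. By Lemma 4.1(a), $D$ thresholds and a direct connection fit $y$. By Lemma 4.1(b), plain $(D+1,\theta)$-nets approximate $y$, and a close approximation has the same signs. ∎

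The largest possible values of $A+D$ and $\min(A,D)$ are $n$ and $\lfloor n/2\rfloor$, both attained by the alternating dichotomy. Thus $k$ thresholds shatter the $n+1$ points exactly when $n\le k$ for plain nets, and exactly when $n\le 2k+1$ with a direct connection. Plain $(k,\theta)$-nets shatter them whenever $n\le 2k-1$. This proves the first line of Theorem 1.

## 6 Interpolation

### 6.1 End of the Proof of Theorem 1

By Lemma 4.1(a), the increment vectors of plain $(k,\mathcal H)$-nets form the union of the coordinate subspaces of dimension $\min(k,n)$. A direct connection adjoins $h$ to each of these subspaces. As $h$ has no zero entry, the dimension becomes $\min(k+1,n)$. A finite union of subspaces is dense in $\mathbb R^n$ exactly when one of them is $\mathbb R^n$. So the nets interpolate on the $n+1$ points exactly when $n\le k$, or $n\le k+1$, respectively.

Now let $\theta$ be a continuous sigmoid, let $n=2k-2$, and let $y$ be arbitrary. Choose $M$ so large that all entries of $d=\Delta y+Mh$ are positive. Then

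$$\Delta y=-Mh+\sum_{j=1}^{k-1}\big(d_{2j-1}e_{2j-1}+d_{2j}e_{2j}\big). \tag{2}$$

By Lemma 4.1(b) and (c), each of these $k$ terms is a limit of increment vectors of single $\theta$-units. Hence plain $(k,\theta)$-nets approximate $y$ at all $2k-1$ points. Theorem 1 is proved. ∎

### 6.2 Exact Interpolation

Theorem 1 concerns approximate fitting. Exact fitting with this many units is obtained in [9] for a piecewise linear sigmoid, and for the logistic sigmoid with generic data. In fact it holds in general.

**Proposition 6.1** For every continuous sigmoid $\theta$, any values at any $2k-1$ distinct points of $\mathbb R^N$ are taken exactly by some plain $(k,\theta)$-net.

Here, and only here, we use the Poincaré–Miranda theorem [5]: *if $F_0,\dots,F_n$ are continuous real functions on a box $\prod_{i=0}^n[\alpha_i,\beta_i]$, and each $F_i$ is negative on the face $\xi_i=\alpha_i$ and positive on the face $\xi_i=\beta_i$, then they have a common zero.*

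*Proof.* As before, take $N=1$ and $n=2k-2\ge2$. By Lemma 4.1(b), some $\theta$-unit $g$ has all its increments positive. For large $M$, the numbers $z_i=y(x_i)+Mg(x_i)$ increase strictly. It suffices to fit them with $k-1$ units and then subtract $Mg$.

For $\xi=(\xi_0,\dots,\xi_n)$, put

$$f_\gamma(x;\xi)=\xi_0+\sum_{i\text{ odd}}(\xi_{i+1}-\xi_{i-1})\,\theta\big(\xi_i+\gamma(x-x_i)\big).$$

As $\gamma\to+\infty$, the value $f_\gamma(x_i;\xi)$ converges, uniformly for bounded $\xi$, to

$$L_i(\xi)=\begin{cases}\xi_i, & i\text{ even},\\ \xi_{i-1}+(\xi_{i+1}-\xi_{i-1})\,\theta(\xi_i), & i\text{ odd}.\end{cases}$$

Fix $0<\delta<\min_i(z_i-z_{i-1})$. Consider the box given by $|\xi_i-z_i|\le\delta$ for even $i$ and $|\xi_i|\le T$ for odd $i$.

For even $i$, the function $L_i-z_i$ equals $-\delta$ on the lower $i$-th face and $\delta$ on the upper one. For odd $i$ and large $T$, the function $L_i$ is uniformly close to $\xi_{i-1}\le z_{i-1}+\delta<z_i$ on the lower face, and to $\xi_{i+1}\ge z_{i+1}-\delta>z_i$ on the upper one. Fix $T$ so that every $L_i-z_i$ has the required strict signs.

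By compactness and uniform convergence, the functions $F_i(\xi)=f_\gamma(x_i;\xi)-z_i$ have these signs too when $\gamma$ is large. A common zero gives the desired net. ∎

## 7 Inputs in the Plane

We now prove Theorem 2.

### 7.1 Upper Bounds

Suppose that a $(k,\mathcal H)$-net implements the alternating dichotomy of the vertices of a convex $l$-gon, with $l$ even. Call an edge *cut* if some unit takes different values at its ends. The vertices in a half-plane are cyclically consecutive, so at most $2k$ edges are cut.

If $v_0=0$, every edge must be cut, and $l\le2k$. Otherwise, split the boundary into two paths from a vertex minimizing $v_0\cdot u$ to a vertex maximizing it. Let them have $p$ and $l-p$ edges. Along both paths $v_0\cdot u$ is nondecreasing, so every edge leading from $S_+$ to $S_-$ is cut. Hence

$$2k\ge\lfloor p/2\rfloor+\lfloor (l-p)/2\rfloor\ge l/2-1,$$

that is, $l\le4k+2$.

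Consequently no set containing the vertices of a convex $(2k+2)$-gon is shattered by plain nets. No set containing those of a convex $(4k+4)$-gon is shattered even with a direct connection. These sets form nonempty open families in every cardinality from $2k+2$, respectively $4k+4$, onward. Both upper bounds follow.

### 7.2 Lower Bounds

For $\mu$ we repeat Baum's argument [3]. Let $m=\lfloor k/2\rfloor$, and take $4m$ points with no three collinear; such sets are dense. The smaller class of a dichotomy, say $S_+$, has at most $2m$ points. Joining them in pairs, with a generic line through any leftover point, covers $S_+$ by at most $m$ lines that miss $S_-$.

Widen each line to a strip that still misses $S_-$. The indicator of a half-open strip is a difference of two thresholds. The sum of these indicators, minus $1/2$, is a plain net with at most $k$ units that implements the dichotomy.

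For $\overline\mu$, Sontag cites a theorem of Asano et al. [2] on regular polygons. We prove the case needed by averaging over the zigzag paths of Walecki's construction [1], and claim no novelty for this step.

Fix a dichotomy of the vertices $u_j$, $j\in\mathbb Z/l$, of a regular $l$-gon centered at the origin, with $l$ odd. Obtain $v$ by rotating $u_a$ slightly toward $u_{a+1}$. Then $v\cdot u_j$ decreases strictly as $j$ runs through the list

$$a,\ a+1,\ a-1,\ a+2,\ a-2,\ \dots$$

For $1\le r<l$, the entries in positions $r$ and $r+1$ differ by $\pm r$. As $a$ varies, they run through the $l$ pairs $\{j,j+r\}$. The total number of class changes in the $l$ lists is therefore the number of ordered pairs of vertices in different classes, namely $2|S_+||S_-|\le l^2/2$.

So some injective projection has $A+D\le\lfloor l/2\rfloor$. Applying Proposition 5.1 with $l=2k+1$, $4k+3$ and $4k-1$ gives the three bounds. ∎

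## 8 Conclusions and Remarks

The table lists the auxiliary steps of [9] and what takes their place.

| In [9] | Here |
|---|---|
| Perturbing thresholds, uniform limits on compact sets, and simulation of threshold nets (Remark 3.4, Lemmas 5.2–5.4) | The two limits in Lemma 4.1(b) |
| Counting sign alternations and separating intervals (Sections 6 and 7) | Proposition 5.1, which gives the optimal number of thresholds for each dichotomy on the line |
| A rank argument starting from approximate interpolation (Lemma 9.1, Remarks 9.2–9.3), and a counterexample with an error analysis (Theorem 4) | One dimension count for both upper and lower bounds |
| A quantitative one-unit lemma and an induction with tail estimates (Lemma 9.5, Proposition 9.4) | Lemma 4.1(c) and identity (2) |
| The theorems of Tarski–Seidenberg and Sard, for exact logistic interpolation of generic data (Lemma 9.8, Remark 9.9) | Proposition 6.1, for all data and all continuous sigmoids |

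In the proof of Theorem 1, each hypothesis on $\theta$ has one role. The limits at infinity supply the vectors $e_i$, the derivative supplies $h$, and continuity lets one unit divide its jump between two adjacent coordinates. We do not know whether $2k-1$ can be raised to $2k$ for every continuous sigmoid; compare [9, Remark 9.6].
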